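\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\M}{\mathsf{M}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dt}{{\rm d}t}
\newcommand{\Wb}{\overline{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}

\title{A Sharp Second Law for Control by Rapidly Flickering Traps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A noiseless trap of adjustable shape can change the state of a Brownian
particle reversibly. We determine what replaces this principle when the trap
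intensity fluctuates rapidly. An overdamped particle in a periodic box of any
dimension is driven, without feedback, by an arbitrary potential multiplied by
a non-negative finite-state Markov noise with timescale $\eps$. We optimise
over all potentials of depth at most $u\ln(1/\eps)$, in thermal units, and
obtain the exact minimal work as $\eps\to0$, for every duration and for all
but finitely many $u$. Landauer's erasure cost is multiplied by an explicit
factor $\gamma$, and the work extractable from a bit is divided by it. When
$\gamma>1$, the minimal work is a Schr\"odinger bridge cost. For small $u$,
$\gamma=(\sqrt{1+\sigma^2}+\sigma)^2$, where $\sigma$ is the relative noise
amplitude. As $u$ grows, $\gamma$ descends a staircase, because finely spaced
thin barriers can filter the noise. It reaches one precisely when the
intensity never vanishes. A symmetric on/off trap has $\gamma=3+2\sqrt2$ even
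when its depth is unrestricted.
\end{abstract}

\section{Introduction}

How much of the second law is attainable with an imperfect controller? For an
overdamped particle in a noiseless potential, all of it is. With full control
of the potential, the least work exceeds the free-energy change by a squared
Wasserstein distance divided by the duration \cite{aurell2011,aurell2012}.
Slow driving therefore attains the reversible limit, and in particular
Landauer's cost of $\ln2$ thermal units per erased bit
\cite{landauer,proesmans}.

Noise in the controller spoils this argument. Positive lower bounds on
dissipation, expressed through thermodynamic length, have been derived near
equilibrium for given families of control parameters
\cite{machta,large,bryant}, and recently for quantum systems \cite{mckeever}.
A fluctuating potential also produces entropy at steady state, even when its
fluctuations are too fast to be seen in the motion \cite{alston}. Cocconi,
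Alston and Bertrand \cite{cocconi} showed that, for a harmonic trap with
rapidly switching stiffness, this cost selects a finite optimal duration. All
these control results fix the family of potentials. They leave open whether
the extra cost belongs to the noise itself or can be removed by a better
designed trap.

Here we answer this question for fast, finite-state intensity noise in a
periodic box. The potential may have any shape, with features on any scale,
and the protocol may last arbitrarily long. Only the depth is limited, to
$u\ln(1/\eps)$, where $\eps$ is the switching timescale and $u=\infty$ is
allowed. The optimisation is performed \emph{before} the limit $\eps\to0$.
This order matters: a potential with fine features responds to each
fluctuation, so the usual multiscale expansion is not uniform over protocols.
Above a sharp threshold in $u$ it can overestimate the minimal work.

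We first state the limiting minimal work, which is given for all $u$ outside a
finite set of thresholds (Theorem~\ref{thm:main}). We then prove the lower
bound, by way of an inequality that holds at finite switching rate and
uniformly in the duration. Next, we construct matching protocols, in which
moving barriers let the particle pass only when the intensity is low. Finally,
we deduce the sharp erasure cost and the optimal duration.

Several tools are borrowed. The link between Schr\"odinger bridges and
transport penalised by Fisher information is known \cite{leonard,chen,gentil},
as is the slowing of diffusion by periodic barriers \cite{lifson}. The upper
bound uses the relative entropy method \cite{yau}. Variational limits for fast
switching and for thin layers were studied, with prescribed coefficients, in
Refs.~\cite{stephan} and \cite{liero}.

\section{Traps of arbitrary shape}

We take the box to be $\TT=\mathbb{R}^d/\mathbb{Z}^d$, and set the thermal
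energy and the diffusion coefficient to one. The probe obeys
\begin{equation}
 \dot x(t)=-k(t)\nabla V(x(t),t)+\sqrt2\,\eta(t),
\end{equation}
with $\eta$ a standard white noise. The intensity $k(t)$ equals $k_i$ when an
independent, stationary, irreducible Markov chain is in mode $i$. We assume
$0\le k_1\le\dots\le k_n$ and $k_n>0$. The chain jumps from $i$ to $j$ at rate
$\eps^{-1}\M_{ji}$, with $0<\eps<1$, and need not be reversible. Its
stationary law is $(\pi_i)$, and $\bar k$ and $\sigma_k^2$ are the mean and
variance of $k$.

A \emph{protocol} of duration $T$ and depth at most $U$ is a deterministic
function $0\le V\le U$ on $\TT\times[0,T]$, smooth apart from finitely many
jumps in time. Initially the probe has a bounded density $\rho_0$ and is
independent of the chain. Integrals without limits are over $\TT$.

\subsection{Work and dissipation}

Let $P_i(x,t)$ be the density of the probe conditional on mode $i$, and let
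$P=\sum_i\pi_iP_i$. These densities are positive and smooth in $x$ for $t>0$.
With $q_{ij}=\pi_i\M_{ji}$ for $i\ne j$ and $q_{ii}=0$, they satisfy
\begin{equation}\label{eq:FP}
 \partial_tP_i+\nabla\cdot J_i=\eps^{-1}(\LL P)_i,\qquad
 (\LL P)_i\equiv\pi_i^{-1}\sum_jq_{ji}(P_j-P_i),
\end{equation}
where $J_i=-P_i\nabla\mu_i$ and $\mu_i=\ln P_i+k_iV$.

As in Ref.~\cite{cocconi}, work is done both by changes of $V$ and by jumps of
$k$. We take the trap to be off before and after the protocol, so that the
mean work equals the mean heat,
\begin{equation}
 \Wb=-\int_0^T\dt\sum_i\pi_i\int k_i\nabla V\cdot J_i .
\end{equation}
Other initial and final potentials would add their mean energy difference.

Define $H(\rho)=\int\rho\ln\rho\ge0$, $\cH=\sum_i\pi_iH(P_i)\geq H(P)$ and
\[
 \Lambda(a,b)=a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2,\qquad
 \cD=\sum_{i,j}q_{ij}\Lambda(P_i,P_j).
\]
Since $\sum_jq_{ij}=\sum_jq_{ji}$, Eq.~\eqref{eq:FP} gives
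$\dot\cH=\sum_i\pi_i\int J_i\cdot\nabla\ln P_i-\eps^{-1}\int\cD$. This yields
the entropy balance (compare Ref.~\cite{alston})
\begin{equation}\label{eq:balance}
 \Wb=\cH(T)-H(\rho_0)+\int_0^T\dt\,\Sigma,\qquad
 \Sigma\equiv\sum_i\pi_i\int P_i|\nabla\mu_i|^2+\frac1\eps\int\cD .
\end{equation}

\subsection{Minimal work}

For $u\in(0,\infty]$, with the convention $0\cdot\infty=0$, define
\begin{equation}\label{eq:theta}
 A=\{i:(k_1+k_i)u<1\},\qquad
 \theta^2=\min_{a\in\mathbb{R}}\sum_{i\in A}\pi_i(1-ak_i)^2,\qquad
 \gamma=\frac{1+\theta}{1-\theta}.
\end{equation}
Here $0\le\theta<1$, because $\bar k>0$. Fix a minimiser $a$, and set
$c_i=1-ak_i$ for $i\in A$ and $c_i=0$ otherwise. Minimality gives
\begin{equation}\label{eq:c}
 \sum_i\pi_ic_ik_i=0,\qquad \sum_i\pi_ic_i=\sum_i\pi_ic_i^2=\theta^2 .
\end{equation}
We write $k_A=\max_{i\in A}k_i$, with $k_A=0$ if $A$ is empty.

Let $p_t$ be the kernel of $e^{t\nabla^2}$ on $\TT$, with $p_0$ the Dirac mass
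and $p_\infty=1$. The Schr\"odinger cost between two densities has the
standard primal and dual forms \cite{leonard,gentil}
\begin{align}
 S_t(\rho_0,\rho_1)
 &=\min_\Pi{\rm KL}\big(\Pi\,\big\|\,\rho_0(x)p_t(y-x)\big)\label{eq:primal}\\
 &=\sup_{g\in C^\infty(\TT)}\Big\{\int\rho_1g-\int\rho_0\ln(p_t*e^g)\Big\},
 \label{eq:dual}
\end{align}
where KL is the relative entropy and $\Pi$ ranges over couplings of $\rho_0$
and $\rho_1$. Let $\Delta H=H(\rho_1)-H(\rho_0)$, which is the reversible
work, and let $d_W$ be the quadratic Wasserstein distance. For
$T\in[0,\infty]$, with $0/0=0$, put
\begin{equation}\label{eq:cost}
 \cW(T)=
 \begin{cases}
 \gamma^{-1}\Delta H+(\gamma-\gamma^{-1})\,S_{\theta T}(\rho_0,\rho_1),
 &\theta>0,\\[1ex]
 \Delta H+d_W(\rho_0,\rho_1)^2/T,&\theta=0.
 \end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
Let $\rho_0,\rho_1$ be bounded probability densities on $\TT$, and let
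$u\in(0,\infty]$ satisfy $(k_1+k_i)u\ne1$ for all $i$. Call a family of
protocols $(V_\eps,T_\eps)$ $T$-admissible if $V_\eps$ has depth at most
$u\ln(1/\eps)$ and if, as $\eps\to0$, $T_\eps\to T$ and
$P(\cdot,T_\eps)\to\rho_1$ weakly.
\begin{enumerate}
\item[(i)] For $T\in[0,\infty]$, every $T$-admissible family has
$\liminf_{\eps\to0}\Wb\ge\cW(T)$.
\item[(ii)] For $T\in(0,\infty]$, some $T$-admissible family has
$\Wb\to\cW(T)$ and $P(\cdot,T_\eps)\to\rho_1$ in $L^1$.
\end{enumerate}
\end{theorem}

Every sequence of durations has a subsequence converging in $[0,\infty]$.
Hence $\inf_T\cW(T)$ is the limiting minimal work when the duration is free as
well.

\section{Lower bound}

Until the last paragraph of this section we assume $\theta>0$, so that
$1\in A$. Constants $C$ depend only on $d$, $\M$ and the $k_i$. For a protocol
of depth at most $U$, the relevant small parameter is
\begin{equation}\label{eq:delta}
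 \delta=\sqrt{\eps\,e^{(k_1+k_A)U}}\ \ge\sqrt\eps .
\end{equation}
By the definition of $A$, $\delta\to0$ along every admissible family.

\subsection{Eliminating the potential}

If all $P_i$ were equal, Eq.~\eqref{eq:c} would give
$\sum_i\pi_ic_iJ_i=-\theta^2\nabla P$. This combination of currents would then
be beyond the reach of the controller. The difficulty is that $\nabla V$ is
unrestricted, so small differences between the $P_i$ can carry large currents.
The following estimate involves no derivative of $V$.

\begin{lemma}\label{lem:key}
At each time $t>0$ there is a Lipschitz function $f$ on $\TT$ such that
\begin{equation}
 \Big\|\sum_i\pi_ic_iJ_i+\theta^2\nabla f\Big\|_1\le C\delta\Sigma,\qquad
 \|f-P\|_1+\max_i\|P_i-P\|_1\le C\delta\sqrt\Sigma .
\end{equation}
\end{lemma}

\begin{proof}
Let $P_+=\max_iP_i$ and $P_-=\min_iP_i$. Irreducibility and the lower bound on
$\Lambda$ give $(\sqrt{P_+}-\sqrt{P_-})^2\le C\cD$. Therefore
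\begin{equation}\label{eq:spread}
 P_+-P_-\le C\sqrt{P_+\cD}.
\end{equation}
Put $\alpha_i=\pi_ic_i/\theta^2$ and $B=\sum_i|\alpha_i|$. By
Eq.~\eqref{eq:c}, $\sum_i\alpha_i=1$ and $\sum_i\alpha_ik_i=0$. Define
\[
 F=\prod_{i\in A}P_i^{\alpha_i}=\exp\sum_{i\in A}\alpha_i\mu_i,\qquad
 f=\min\Big\{F,\ 2^{B+1}\min_{j\in A}e^{\mu_j}\Big\}.
\]

Consider a point where $P_+\le2P_-$. There $F\le2^BP_j\le2^Be^{\mu_j}$ for
every $j$, so $f=F$ nearby. Consequently
\[
 \sum_i\pi_ic_iJ_i+\theta^2\nabla f=\sum_i\pi_ic_i(F-P_i)\nabla\mu_i .
\]
Moreover $|\ln(F/P_i)|\le B\ln(P_+/P_-)$, so
$|F-P_i|\le C(P_+-P_-)\le C\sqrt{P_i\cD}$.

At a point where $P_+>2P_-$, Eq.~\eqref{eq:spread} gives $P_+\le C\cD$. For
$i\in A$ we then have $P_i\le C\sqrt{P_i\cD}$ and
\[
 f\le Ce^{(\mu_1+\mu_i)/2}\le Ce^{(k_1+k_A)U/2}\sqrt{P_1P_i}
 \le C\delta\sqrt{P_i\cD/\eps}.
\]
Also $|\nabla f|\le Cf\sum_{i\in A}|\nabla\mu_i|$ almost everywhere.

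Combining the two cases, and using $P_+\le CP$, we find almost everywhere
\begin{align*}
 \Big|\sum_i\pi_ic_iJ_i+\theta^2\nabla f\Big|
 &\le C\delta\sqrt{\cD/\eps}\,\sum_{i\in A}\sqrt{P_i}\,|\nabla\mu_i|,\\
 |f-P|+\max_i|P_i-P|&\le C\delta\sqrt{P\cD/\eps}.
\end{align*}
The Cauchy--Schwarz inequality and Eq.~\eqref{eq:balance} finish the proof.
\end{proof}

We now observe the probe at finite resolution. For $0<\tau\le1$, set
\[
 \rho=p_\tau*P,\qquad J=p_\tau*\sum_i\pi_iJ_i,\qquad s=-\nabla\ln\rho .
\]
Then $\partial_t\rho+\nabla\cdot J=0$. The bound
$|\nabla p_\tau|\le Cp_\tau/\tau$ for the periodised Gaussian gives
$|s|\le C/\tau$. For a bounded vector field $Y$, define
\begin{equation}
 \cG[Y]=\int\big(2Y\cdot J-\rho|Y|^2+\theta^2\rho|s-Y|^2\big).
\end{equation}

\begin{lemma}\label{lem:var}
$\cG[Y]\le\Sigma+C(\tau^{-1}+\|Y\|_\infty)^2\,\delta\,(1+\Sigma)$.
\end{lemma}

\begin{proof}
Let $Y_i=Y+c_i(s-Y)$. Integrate the inequality
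$|J_i(y)|^2/P_i(y)\ge2Y_i(x)\cdot J_i(y)-|Y_i(x)|^2P_i(y)$ against
$\pi_ip_\tau(x-y)$ and sum over $i$. This gives
\[
 \Sigma\ge\int\Big(2Y\cdot J+2(s-Y)\cdot p_\tau*\sum_i\pi_ic_iJ_i
 -\sum_i\pi_i|Y_i|^2\,p_\tau*P_i\Big).
\]
By Lemma~\ref{lem:key} and $\|\nabla p_\tau\|_1\le C/\tau$, we may replace
$p_\tau*P_i$ by $\rho$, and $p_\tau*\sum_i\pi_ic_iJ_i$ by
$-\theta^2\nabla\rho=\theta^2\rho s$, within the stated error. Since
$\sum_i\pi_i|Y_i|^2=|Y|^2+2\theta^2Y\cdot(s-Y)+\theta^2|s-Y|^2$, the
right-hand side becomes $\cG[Y]$.
\end{proof}

Three test fields will be used. For smooth $g$ let
\begin{equation}\label{eq:phi}
 \phi=\ln\big(p_{\theta(T-t)}*e^g\big),\qquad
 Y_g=\frac{\theta}{1+\theta}\,s+\frac{2\theta}{1-\theta^2}\nabla\phi ,
\end{equation}
so that $\partial_t\phi+\theta(\nabla^2\phi+|\nabla\phi|^2)=0$ and
$|\nabla\phi|\le\|\nabla g\|_\infty$. For any smooth positive solution of the
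continuity equation,
\begin{subequations}
\begin{align}
 \cG[0]&=\theta^2\int\rho|s|^2\ \ge H(\rho)/C,\label{eq:G0}\\
 \cG\Big[-\frac{\theta s}{1-\theta}\Big]
 &=(\gamma-1)\frac{\rm d}{\dt}H(\rho),\label{eq:G1}\\
 \cG[Y_g]&=\frac{\rm d}{\dt}
 \Big[-(1-\gamma^{-1})H(\rho)+(\gamma-\gamma^{-1})\int\rho\phi\Big].
 \label{eq:G2}
\end{align}
\end{subequations}
The inequality in Eq.~\eqref{eq:G0} is the logarithmic Sobolev inequality on
$\TT$. In Eq.~\eqref{eq:G1} the quadratic terms cancel, and
$\int s\cdot J=-{\rm d}H(\rho)/\dt$. For Eq.~\eqref{eq:G2} we also use
$\gamma-\gamma^{-1}=4\theta/(1-\theta^2)$, the identity
$\int\rho s\cdot\nabla\phi=\int\rho\nabla^2\phi$, and
\[
 |Y_g|^2-\theta^2|s-Y_g|^2
 =\theta(\gamma-\gamma^{-1})\big(|\nabla\phi|^2+s\cdot\nabla\phi\big).
\]

\subsection{A second law at finite switching rate}

The error in Lemma~\ref{lem:var} could accumulate over a long protocol.
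However, Eq.~\eqref{eq:G0} shows that holding a non-uniform state dissipates
at a definite rate, and this absorbs the error.

\begin{proposition}\label{prop:finite}
Let $H_\tau(t)=H(p_\tau*P(\cdot,t))$ and $\beta=\sqrt\delta/\tau$. There is a
constant $C$ such that, if $\beta\le1/C$, then for all $t_1<t_2$
\begin{equation}
 (1+C\beta)\int_{t_1}^{t_2}\dt\,\Sigma\ \ge\
 \max\big\{(\gamma-1)\Delta H_\tau,\ -(1-\gamma^{-1})\Delta H_\tau\big\}
 -C\beta,
\end{equation}
where $\Delta H_\tau=H_\tau(t_2)-H_\tau(t_1)$.
\end{proposition}

\begin{proof}
Take $g=0$. For all three test fields the error in Lemma~\ref{lem:var} is then
at most $C\beta^2(1+\Sigma)$. Whenever $H_\tau\ge\beta$, Eq.~\eqref{eq:G0}
forces $\Sigma\ge\beta/C$, provided $\beta$ is small. At such times the error
is at most $C\beta\Sigma$, so Eqs.~\eqref{eq:G1} and \eqref{eq:G2} give
\[
 (1+C\beta)\Sigma\ge
 \max\{(\gamma-1)\dot H_\tau,\ -(1-\gamma^{-1})\dot H_\tau\}.
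\]
This inequality therefore holds at almost all times with $\max(H_\tau,\beta)$
in place of $H_\tau$. Integrate, and note that these two functions differ by
at most $\beta$.
\end{proof}

\subsection{Fast-switching limit}

We can now prove Theorem~\ref{thm:main}(i). Pass to a subsequence along which
$\Wb$ tends to its lower limit, which we may assume is not $+\infty$. By
Eq.~\eqref{eq:balance}, $\int_0^{T_\eps}\dt\,\Sigma$ is bounded. Weak lower
semicontinuity of $H$ gives $\liminf\cH(T_\eps)\ge H(\rho_1)$. It therefore
suffices to show that
\begin{equation}\label{eq:goal}
 \liminf_{\eps\to0}\int_0^{T_\eps}\dt\,\Sigma\ge\cW(T)-\Delta H .
\end{equation}
For fixed $\tau$, $p_\tau*P(\cdot,T_\eps)\to p_\tau*\rho_1$ uniformly. As
$\tau\to0$, the densities $p_\tau*\rho_0$ and $p_\tau*\rho_1$ converge to
$\rho_0$ and $\rho_1$ in $L^1$ and in entropy.

Suppose $T<\infty$. Integrate Lemma~\ref{lem:var} with $Y=Y_g$, using $T_\eps$
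in Eq.~\eqref{eq:phi}. For fixed $\tau$ and $g$ the total error vanishes as
$\eps\to0$. Letting $\tau\to0$ afterwards, Eq.~\eqref{eq:G2} bounds the
left-hand side of Eq.~\eqref{eq:goal} from below by
\[
 -(1-\gamma^{-1})\Delta H+(\gamma-\gamma^{-1})
 \Big[\int\rho_1g-\int\rho_0\ln(p_{\theta T}*e^g)\Big].
\]
The supremum over $g$ is $\cW(T)-\Delta H$, by Eq.~\eqref{eq:dual}.

Suppose $T=\infty$. There are times $t_\eps$ with $\Sigma(t_\eps)\to0$.
Lemma~\ref{lem:var} and Eq.~\eqref{eq:G0} give $H_\tau(t_\eps)\to0$ for fixed
$\tau$. Apply Proposition~\ref{prop:finite} on $[0,t_\eps]$ and on
$[t_\eps,T_\eps]$, and let $\eps\to0$ and then $\tau\to0$. The resulting lower
bound is $(1-\gamma^{-1})H(\rho_0)+(\gamma-1)H(\rho_1)$. This equals
$\cW(\infty)-\Delta H$, since $S_\infty=H(\rho_1)$.

Finally, if $\theta=0$, the argument is that of Ref.~\cite{aurell2012}.
Convexity gives $\Sigma\ge\int|\sum_i\pi_iJ_i|^2/P$. By the Benamou--Brenier
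formula \cite{benamou}, the time integral of this kinetic energy is at least
$d_W(\rho_0,P(\cdot,T_\eps))^2/T_\eps$, and Eq.~\eqref{eq:goal} follows.
\hfill$\square$

\section{Optimal protocols}

We next realise any smooth path of densities at the cost suggested by
Lemma~\ref{lem:var}. Here $\theta=0$ is allowed, and constants may depend on
the path.

\begin{proposition}\label{prop:upper}
Let $u$ be as in Theorem~\ref{thm:main}. Let $\rho$ be a smooth positive path
of probability densities on $\TT\times[0,T]$, $T<\infty$, with
$\partial_t\rho+\nabla\cdot(\rho v)=0$ for a smooth gradient field $v$. Put
$s=-\nabla\ln\rho$ and $w=(v-\theta^2s)/(1-\theta^2)$. For small $\eps$ there
are protocols of duration $T$ and depth at most $u\ln(1/\eps)$ which, started
from $\rho(0)$, give $\|P(T)-\rho(T)\|_1\to0$ and
\begin{equation}\label{eq:action}
 \limsup_{\eps\to0}\Wb\le H(\rho(T))-H(\rho(0))
 +\int_0^T\dt\int\rho\,\big[\theta^2|s|^2+(1-\theta^2)|w|^2\big].
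\end{equation}
\end{proposition}

The proof occupies the next two subsections. The aim is to give mode $i$ the
velocity $v_i=w+c_i(s-w)$. By Eq.~\eqref{eq:c},
\begin{equation}\label{eq:vi}
 \sum_i\pi_iv_i=v,\qquad
 \sum_i\pi_i|v_i|^2=\theta^2|s|^2+(1-\theta^2)|w|^2 .
\end{equation}
Choose a smooth $V_0\ge0$ with $\nabla V_0=a(s-w)$. For $i\in A$ this already
gives the desired velocity, since $s-k_i\nabla V_0=v_i$. The remaining modes
have $v_i=w$. They will be carried along by a grid of thin barriers, or gates,
which the modes in $A$ cross freely.

\subsection{Moving gates}

Angular brackets denote the average over a cell variable $y\in\TT$. If $A$
contains every mode, set $G=0$ and $m_i=1$ below; no gates are needed.
Otherwise let $k_B=\min_{i\notin A}k_i$. Then $k_B>k_A$ and $(k_1+k_B)u>1$, so
we can choose $0<u'<u$ and $\nu>0$ with
\begin{equation}\label{eq:nu}
 \max\{k_Au',\ 1-k_1u'\}<\nu<k_Bu' .
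\end{equation}
The gates have height $E=u'\ln(1/\eps)$ and relative half-width
$\omega=\eps^\nu$. Let $\Gamma_\omega\subset\TT$ be the set where some
coordinate lies within $\omega$ of zero. Choose a smooth $G:\TT\to[0,E]$ equal
to $E$ on $\Gamma_\omega$ and to zero outside $\Gamma_{(1+\eps^2)\omega}$. Put
\[
 m_i=e^{-k_iG}/Z_i,\qquad Z_i=\langle e^{-k_iG}\rangle=1-O(\omega).
\]
Let $\zeta:\TT\to\mathbb{R}^d$ be a smoothed sawtooth in each coordinate, with
Jacobian matrix $\nabla\zeta={\rm Id}$ outside $\Gamma_\omega$ and
$|\nabla\zeta|\le C/\omega$ everywhere. As $\eps\to0$, we have $\omega E\to0$
and, by Eq.~\eqref{eq:nu},
\begin{subequations}
\begin{align}
 \langle m_i(m_i^{-1}-1)^2\rangle=\langle m_i^{-1}\rangle-1
 &\le C\omega e^{k_AE}\to0 &&(i\in A),\label{eq:open}\\
 \langle m_i|\nabla\zeta-{\rm Id}|^2\rangle
 &\le C\omega^{-1}e^{-k_BE}\to0 &&(i\notin A),\label{eq:closed}\\
 0\le\langle m_i\ln(m_i/m_j)\rangle
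 &\le C(1+E)\,\omega\,(e^{-k_1E}+\eps^2)=o(\eps)&&(\text{all }i,j).
 \label{eq:cheap}
\end{align}
\end{subequations}
The last line follows from
$\langle m_i\ln(m_i/m_j)\rangle=(k_j-k_i)\langle m_iG\rangle+\ln(Z_j/Z_i)$.
These three estimates say that the gates are open to the modes in $A$, closed
to the others, and cheap to maintain.

Let $\Phi(\cdot,t):\TT\to\TT$ be the inverse flow of $w$, so that
$(\partial_t+w\cdot\nabla)\Phi=0$. For a large integer $N$, the protocol is
\begin{equation}\label{eq:protocol}
 V(x,t)=V_0(x,t)+G(y),\qquad y=N\Phi(x,t).
\end{equation}
Since $u'<u$, its depth is at most $u\ln(1/\eps)$ for small $\eps$.

We now build an approximate solution of Eq.~\eqref{eq:FP}. By irreducibility,
the range of $\LL$ consists of the vectors with zero $\pi$-mean. By
Eq.~\eqref{eq:vi} there are therefore smooth functions $z_i(x,t)$ with
\[
 (\LL z)_i=\partial_t\rho+\nabla\cdot(\rho v_i).
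\]
Set $r_i=\rho+\eps z_i$. Let $\xi_i=0$ for $i\in A$, and define $\xi_i$ by
$(\nabla\Phi)^{\sf T}\xi_i=w-s+k_i\nabla V_0$ for $i\notin A$. The trial
densities and currents are
\begin{equation}
 \hat P_i=r_i\,m_i(y)\,e^{-\xi_i\cdot\zeta(y)/N},\qquad
 \hat J_i=\hat P_iw+\rho\,(v_i-w).
\end{equation}
Below, $o(1)$ refers to $\eps\to0$, uniformly in $(x,t)$. The constants
$C_\eps$, and those in $O_\eps(1/N)$, may depend on $\eps$ but not on $N$.

In $\hat v_i\equiv-\nabla\ln\hat P_i-k_i\nabla V$ the gradients of $G$ cancel.
This leaves $\hat v_i=v_i+e_i+O_\eps(1/N)$, where
\[
 e_i=-\nabla\ln(r_i/\rho)
 +(\nabla\Phi)^{\sf T}(\nabla\zeta-{\rm Id})^{\sf T}\xi_i .
\]
Likewise $\hat J_i/\hat P_i-\hat v_i=b_i+O_\eps(1/N)$, where
$b_i=(v_i-w)[\rho/(r_im_i)-1]-e_i$. Recall that $v_i=w$ for $i\notin A$ and
$\xi_i=0$ for $i\in A$. Eqs.~\eqref{eq:open} and \eqref{eq:closed} thus imply
\begin{equation}\label{eq:small}
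 \langle m_i|e_i|^2\rangle+\langle m_i|b_i|^2\rangle=o(1).
\end{equation}
Because $y$ is transported by $w$, the residual contains no term of order $N$:
\begin{gather*}
 \partial_t\hat P_i+\nabla\cdot\hat J_i-\eps^{-1}(\LL\hat P)_i
 =R_i+O_\eps(1/N),\\
 R_i=m_i[\partial_tr_i+\nabla\cdot(r_iw)]+\nabla\cdot[\rho(v_i-w)]
 -\eps^{-1}\big(\LL(rm)\big)_i ,
\end{gather*}
where $(rm)_j=r_jm_j$. Since $\langle m_j\rangle=1$, the choice of $z_i$ gives
\begin{equation}\label{eq:residual}
 \langle R_i\rangle=\eps\,[\partial_tz_i+\nabla\cdot(z_iw)]=O(\eps).
\end{equation}

\subsection{Convergence of the work}

Let $P_i$ be the exact solution for the protocol \eqref{eq:protocol}, with
$P_i(0)=\rho(0)$. Put $h_i=P_i/\hat P_i$ and
\[
 \cE=\sum_i\pi_i\int\Lambda(P_i,\hat P_i),\quad
 \cI=\sum_i\pi_i\int P_i|\nabla\ln h_i|^2,\quad
 \cK=\frac1\eps\sum_{i,j}q_{ij}\int\hat P_i\Lambda(h_i,h_j).
\]

\emph{Step 1: cell averages.} For smooth $\Psi(x,t,y)$ and Lipschitz $h(x)$,
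\begin{equation}\label{eq:average}
 \Big|\int h\,\big[\Psi(x,t,N\Phi)-\langle\Psi\rangle(x,t)\big]\Big|
 \le\frac{C_\Psi}{N}\big(\|h\|_1+\|\nabla h\|_1\big).
\end{equation}
To see this, write $\Psi-\langle\Psi\rangle$ as the $y$-divergence of a smooth
periodic field, change variables from $x$ to $\Phi$, and integrate by parts.

At fixed $\eps$, $\hat P_i$ is bounded below uniformly in $N$. Hence
$\|h_i\|_1\le C_\eps$ and $\|\nabla h_i\|_1\le C_\eps\sqrt\cI$. Consider an
integral against $1$, $h_i$ or $|h_i-1|$. In it we may drop the
$O_\eps(1/N)$ terms and replace functions of $y$ by their cell averages, at a
cost $C_\eps(1+\cI)/N$. Only finitely many such replacements occur below.
Choose $N=N(\eps)$ so large that each costs $o(1)(1+\cI)$ and that all
$O_\eps(1/N)$ terms are $o(1)$.

Applied to $\int h_i\hat P_i=1$, this rule gives
$\|h_i\|_1\le C+o(1)\cI$. Eq.~\eqref{eq:small} then yields
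\begin{equation}\label{eq:weighted}
 \int P_i\Big(|\hat v_i-v_i|^2+|\hat J_i/\hat P_i-\hat v_i|^2\Big)
 =o(1)(1+\cI).
\end{equation}

\emph{Step 2: relative entropy.} We have $J_i=P_i(\hat v_i-\nabla\ln h_i)$ and
$\dot\cE=\sum_i\pi_i\int[\partial_tP_i\ln h_i+(1-h_i)\partial_t\hat P_i]$.
Substituting the equations for $P_i$ and $\hat P_i$ gives
\[
 \dot\cE+\cI+\cK=\sum_i\pi_i\int\Big\{(1-h_i)\big[R_i+O_\eps(1/N)\big]
 -P_i\,(\hat J_i/\hat P_i-\hat v_i)\cdot\nabla\ln h_i\Big\}.
\]
By Step~1, Eq.~\eqref{eq:residual} and the Cauchy--Schwarz inequality, the
right-hand side is $o(1)(1+\cI)$.

The gates occupy a volume $O(\omega)$. On them
$|\ln(\hat P_i/\rho)|\le C(1+E)$, and elsewhere $\hat P_i/\rho=1+o(1)$.
Everywhere $\hat P_i\le(1+o(1))\rho$. Thus $\cE(0)\to0$ and
$\|\hat P_i-\rho\|_1=o(1)$. Integrating in time, we obtain
\begin{equation}\label{eq:relent}
 \sup_{t\le T}\cE+\int_0^T\dt\,(\cI+\cK)\to0 .
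\end{equation}
The lower bound on $\Lambda$ gives $\|P_i-\hat P_i\|_1\le C\sqrt\cE$, so
$\|P_i-\rho\|_1=o(1)$. Applying Step~1 to $\int\hat P_i|h_i-1|$ also gives
\begin{equation}\label{eq:hone}
 \|h_i-1\|_1=o(1)(1+\cI).
\end{equation}

\emph{Step 3: dissipation.} Write
$-\nabla\mu_i=v_i+(\hat v_i-v_i)-\nabla\ln h_i$. By Eqs.~\eqref{eq:weighted}
and \eqref{eq:relent}, the last two terms tend to zero in
$L^2(P_i\,{\rm d}x\,\dt)$. Hence
\[
 \int_0^T\dt\sum_i\pi_i\int P_i|\nabla\mu_i|^2\ \to\
 \int_0^T\dt\int\rho\sum_i\pi_i|v_i|^2 .
\]
By Eq.~\eqref{eq:vi}, this is the integral in Eq.~\eqref{eq:action}.

For the switching part of $\Sigma$ we use the identity
\[
 \Lambda(P_i,P_j)=\hat P_i\Lambda(h_i,h_j)
 +h_i\hat P_i\ln(\hat P_i/\hat P_j)+h_j(\hat P_j-\hat P_i).
\]
Up to $O_\eps(1/N)$, the coefficient of $h_j$ in the last term has cell
average $\eps(z_j-z_i)$. By Eq.~\eqref{eq:cheap}, the coefficient of $h_i$ in
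the middle term has cell average
\[
 r_i\ln(r_i/r_j)+r_i\langle m_i\ln(m_i/m_j)\rangle=\eps(z_i-z_j)+o(\eps).
\]
Step~1 therefore gives
\[
 \frac1\eps\int\cD
 =\cK+\sum_{i,j}q_{ij}\int(h_i-h_j)(z_i-z_j)+o(1)(1+\cI).
\]
The time integral of this expression tends to zero, by Eqs.~\eqref{eq:relent}
and \eqref{eq:hone}.

\emph{Step 4: final entropy.} At time $T$ we have
$\sum_i\pi_i\int P_i\ln h_i=\cE+o(1)\to0$ and $\ln\hat P_i\le\ln\rho+o(1)$.
Since $P_i\to\rho$ in $L^1$, it follows that
$\limsup\cH(T)\le H(\rho(T))$. Inserting Steps~3 and~4 into
Eq.~\eqref{eq:balance} proves Proposition~\ref{prop:upper}. \hfill$\square$

\subsection{Choice of the path}

We now prove Theorem~\ref{thm:main}(ii), first for $T<\infty$. Leave the trap
off for a short time $\tau$. This costs no work and produces the smooth
positive density $\tilde\rho_0=p_\tau*\rho_0$, independent of the chain. We
then steer to $\tilde\rho_1=p_\tau*\rho_1$.

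Suppose $\theta>0$. For a continuous positive kernel on a compact space, the
Schr\"odinger system has a solution \cite{beurling,leonard}. Thus there are
$g_0,g$ with
\[
 \tilde\rho_0=e^{g_0}\,(p_{\theta T}*e^g),\qquad
 \tilde\rho_1=e^g\,(p_{\theta T}*e^{g_0}),
\]
and these equations show that $g_0$ and $g$ are smooth. With $\phi$ as in
Eq.~\eqref{eq:phi}, take
\begin{equation}
 \rho(t)=(p_{\theta t}*e^{g_0})\,e^{\phi},\qquad
 v=\theta s+2\theta\nabla\phi .
\end{equation}
This path solves the continuity equation, and $w=Y_g$. With $J=\rho v$ and
$v=\theta^2s+(1-\theta^2)w$, expanding the squares gives
\[
 \cG[w]=\int\rho\,[\theta^2|s|^2+(1-\theta^2)|w|^2].
\]
By Eqs.~\eqref{eq:G2} and \eqref{eq:dual}, the right-hand side of
Eq.~\eqref{eq:action} is therefore at most
\[
 \gamma^{-1}[H(\tilde\rho_1)-H(\tilde\rho_0)]
 +(\gamma-\gamma^{-1})S_{\theta T}(\tilde\rho_0,\tilde\rho_1).
\]
By Eq.~\eqref{eq:dual}, $S_t$ is jointly convex, lower semicontinuous and
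invariant under common translations. Hence
$S_{\theta T}(\tilde\rho_0,\tilde\rho_1)\le S_{\theta T}(\rho_0,\rho_1)$.

If $\theta=0$, traverse a Wasserstein geodesic from $\rho_0$ to $\rho_1$ in
time $T$, and hold it fixed for a time $\tau$ at each end. Mollify density and
current in time on a scale below $\tau$, and convolve both with $p_\tau$. Then
replace the velocity by its projection onto gradients in $L^2(\rho)$, which is
smooth by elliptic regularity. None of these operations increases the kinetic
action $d_W(\rho_0,\rho_1)^2/T$.

In both cases, apply Proposition~\ref{prop:upper} and let $\tau\to0$
sufficiently slowly with $\eps$. This gives a $T$-admissible family whose
final density converges in $L^1$ and for which $\limsup\Wb\le\cW(T)$. Part~(i)
supplies the reverse inequality. Finally, $p_t\to1$ uniformly as $t\to\infty$,
so $\cW(T)\to\cW(\infty)$. A further diagonal choice covers $T=\infty$.
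\hfill$\square$

\section{Erasure and transport}

Throughout this section, costs are the limiting ones of
Theorem~\ref{thm:main}.

\subsection{The cost of a bit}

For $0<t\le\infty$, Eq.~\eqref{eq:primal} can be rewritten as
\begin{equation}\label{eq:sym}
 S_t(\rho_0,\rho_1)=H(\rho_1)
 +\min_\Pi{\rm KL}\big(\Pi\,\big\|\,\rho_0(x)\rho_1(y)p_t(y-x)\big).
\end{equation}
The last term is symmetric in the two densities. Hence
$S_t(\rho_0,\rho_1)=\Delta H+S_t(\rho_1,\rho_0)$, and
$S_t\ge\max\{0,\Delta H\}$. The second law $\cW\ge\Delta H$ is thus replaced
by
\begin{equation}\label{eq:secondlaw}
 \cW(T)\ge\max\{\gamma\,\Delta H,\ \gamma^{-1}\Delta H\},\qquad
 \cW(\infty)=\gamma H(\rho_1)-\gamma^{-1}H(\rho_0).
\end{equation}
The second formula shows that the bound is attained whenever one endpoint is
uniform. Preparing a state $\rho$ from equilibrium costs exactly
$\gamma H(\rho)$, while releasing it returns at best $\gamma^{-1}H(\rho)$. For
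a bit, stored by confining the probe to one half of the box,
\begin{equation}
 W_{\rm erase}=\gamma\ln2,\qquad W_{\rm extract}=\gamma^{-1}\ln2 .
\end{equation}

Let $\sigma=\sigma_k/\bar k$. Three cases illustrate Eq.~\eqref{eq:theta}.

\emph{Moderate depth.} If $u<1/(k_1+k_n)$, all modes lie in $A$, and
\begin{equation}
 \theta^2=\frac{\sigma^2}{1+\sigma^2},\qquad
 \gamma=\big(\sqrt{1+\sigma^2}+\sigma\big)^2=1+2\sigma+O(\sigma^2).
\end{equation}
The penalty is of first order in the noise amplitude. As a check, evaluate the
integrand of Eq.~\eqref{eq:action} on the line, for a Gaussian of variance
$1/\bar k$ moving at speed $v$. It gives
$(1+\sigma_k^2/\bar k^2)v^2+\sigma_k^2/\bar k$, the work rate found for
harmonic transport in Ref.~\cite{cocconi}.

\emph{Deep traps.} As $u$ increases, modes leave $A$ in order of decreasing
intensity, and $\gamma$ is a non-increasing step function. If $k_1>0$, then
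$\gamma=1$ as soon as $A$ contains no intensity other than $k_1$. For three
equally likely intensities $1,2,3$, the values of $\theta^2$ are $1/7$, $1/15$
and $0$, with steps at $u=1/4$ and $u=1/3$. The corresponding factors are
$\gamma\approx2.22$, $1.70$ and $1$.

\emph{Intermittent traps.} If $k_1=0$, then $\theta^2\ge\pi_1$ for every $u$.
For a two-state on/off trap, $\theta^2=\pi_{\rm off}$ on both sides of the
single threshold, so
\begin{equation}
 \gamma=\frac{1+\sqrt{\pi_{\rm off}}}{1-\sqrt{\pi_{\rm off}}}.
\end{equation}
With symmetric switching, erasure costs $3+2\sqrt2\approx5.83$ times
Landauer's value, even with unrestricted shape, depth and duration.

\subsection{Optimal duration}

Let $\theta>0$ and $\rho_0\ne\rho_1$. By Eq.~\eqref{eq:dual}, $S_t$ is lower
semicontinuous in $t\in[0,\infty]$ and $S_0=\infty$. It therefore has a
minimiser $t^*\in(0,\infty]$, and the optimal durations are
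\begin{equation}
 T^*=t^*/\theta .
\end{equation}
The set of minimisers $t^*$ depends on the endpoints alone. The noise and the
depth enter only through $\theta$.

Even at this duration the transformation is irreversible, that is,
$\cW(T^*)>\Delta H$. For $\Delta H\ne0$ this follows from
Eq.~\eqref{eq:secondlaw}. For $\Delta H=0$, equality would require
$S_{t^*}=0$, and hence $\rho_1=p_{t^*}*\rho_0$. This is impossible, because
diffusion strictly lowers $H$ unless $\rho_0$ is uniform.

Whether $T^*$ is finite depends on the task. In Eq.~\eqref{eq:sym}, Jensen's
inequality and the product coupling give, respectively,
\begin{equation}\label{eq:sandwich}
 -\ln\iint\rho_0(x)\rho_1(y)p_t(y-x)\ \le\ S_t-S_\infty\ \le\
 -\iint\rho_0(x)\rho_1(y)\ln p_t(y-x).
\end{equation}
The Fourier series of $p_t$ then yields, as $t\to\infty$,
\[
 S_t-S_\infty=-\Omega\,e^{-4\pi^2t}+O(e^{-8\pi^2t}),\qquad
 \Omega=2\sum_{l=1}^d\iint\rho_0(x)\rho_1(y)\cos2\pi(x_l-y_l).
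\]
Every optimal duration is therefore finite when $\Omega>0$.

As an example, take a density that is uniform on half of a ring and translate
it by $\lambda$. Then $\Omega=(8/\pi^2)\cos2\pi\lambda$, so $T^*<\infty$ for
$0<\lambda<1/4$. For $\lambda=1/2$ we have $\rho_1=2-\rho_0$, and the double
integral on the left of Eq.~\eqref{eq:sandwich} equals
$2-\|p_{t/2}*\rho_0\|_2^2<1$. The only optimum is then $T^*=\infty$, with cost
$(\gamma-\gamma^{-1})\ln2$. It is achieved by expanding the state to
equilibrium and recompressing it at the target.

\section{Conclusion}

We have found the minimal work for steering an overdamped probe in a periodic
box by a potential of arbitrary shape, in the limit of fast, finite-state
intensity noise. One number, $\theta$, contains the whole effect of the noise
and of the available depth. When it is positive, every change of state is
irreversible, and a Schr\"odinger bridge takes the place of optimal transport.
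The irreversibility identified for harmonic traps in Ref.~\cite{cocconi} thus
survives every change of shape at moderate depth, and at any depth for
intermittent traps. For intensities bounded away from zero, it disappears at a
depth that is only logarithmic in the switching rate.

The protocols that achieve this last effect use very finely spaced gates, so a
limit on spatial resolution could raise the cost. The lower bounds are
unaffected by such a limit. We have not treated the threshold values
$u=1/(k_1+k_i)$, continuously distributed intensities, or feedback on the
measured intensity.

\end{document}
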